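\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\sphere}{\mathbb{S}^{d-1}}
\newcommand{\data}{X^{(n)},Y^{(n)}}
\newcommand{\symd}{\bigtriangleup}

\title{A Short Proof of Posterior Contraction for Image Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boundary of a star-shaped object in a noisy image can be estimated by placing a prior on its radial function. Li and Ghosal gave a general contraction theorem for the resulting posterior, and a nearly minimax, adaptive rate for a rescaled squared exponential Gaussian process on the circle. We give an elementary proof of both results. The general theorem follows from the Cauchy--Schwarz inequality with an explicit weight. The Gaussian process is handled one Fourier coefficient at a time, using two bounds on the difference of two Poisson variables. No reproducing kernel Hilbert space, general small ball theory or existence theorem for tests is needed, and the only result quoted is Jackson's approximation theorem. The proof also removes a separation condition and lowers the adaptive rate to $(\log n/n)^{\alpha/(\alpha+1)}$.
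\end{abstract}

\section{Introduction}\label{sec:intro}

Locating the edge of an object from noisy pixel values is a basic task in medical imaging, remote sensing and ecology. An image in dimension $d\ge2$ consists of locations $X_1,\dots,X_n$ in a unit cube $T$ and intensities $Y_1,\dots,Y_n$. Given a regular family of densities $f(\cdot;\phi)$, $\phi\in\Theta\subset\mathbb{R}^p$, relative to a measure $\nu$, the intensities are conditionally independent with
\begin{equation}\label{eq:model}
Y_i\sim\begin{cases}f(\cdot;\xi)&\text{if }X_i\in\Gamma,\\ f(\cdot;\rho)&\text{if }X_i\notin\Gamma.\end{cases}
\end{equation}
The parameters $\xi,\rho$ and the region $\Gamma$ are unknown. The target is the boundary $\gamma$ of $\Gamma$, and errors are measured by the volume of the symmetric difference. For an $\alpha$-smooth boundary in the plane the minimax rate is $n^{-\alpha/(\alpha+1)}$ \cite{KT,MT}.

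Li and Ghosal \cite{LG} studied the posterior distribution in this model. Their Theorem~3.1 derives a contraction rate from prior mass and entropy conditions. Their Theorem~3.7 states that a squared exponential periodic (SEP) Gaussian process prior gives the rate $n^{-\alpha/(\alpha+1)}(\log n)^{2\alpha/(\alpha+1)}$, even when $\alpha$ is unknown and the rescaling factor has a gamma prior. The first theorem rests on the testing theory in \cite{GV}. The second uses eight lemmas on the reproducing kernel Hilbert space (RKHS) of the process, five propositions on Bessel functions, Borell's inequality and the link between entropy and small ball probabilities \cite{KL,LL}. For adaptation it then refers to the proof of \cite[Theorem~3.1]{VZ}.

Later work on boundary estimation has changed the procedure or the model. Syring and Martin \cite{SM} obtained the rate $(\log n/n)^{\alpha/(\alpha+1)}$ for a Gibbs posterior with a spline prior, Kim and Ohn \cite{KO} studied neural network estimators, and Reiss and Schmidt-Hieber \cite{RS} treated support boundaries. We know of no other proof of the two theorems of \cite{LG}. The closest result on Gaussian priors is that of Castillo, Kerkyacharian and Picard \cite{CKP}, who found sharp logarithmic factors for heat kernel processes, using RKHS methods and a specially designed hyperprior.

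In this paper we prove both theorems directly. There are three simplifications.

The first is that tests are replaced by a short computation, inequality \eqref{eq:cell} below. Taking the square root of the integrated likelihood is Walker's idea \cite{W,WLP}; see \cite{X,MH} for non-identically distributed data. Our weight is built from the Hellinger midpoint of two densities. It is suggested by Birg\'e's robust tests \cite{B} and leads to the bounded function used in $\rho$-estimation \cite{BB}. The denominator of the posterior is bounded as in \cite{GGV}.

The second is that the RKHS is never used. Up to polynomially small errors, the SEP process with rescaling factor $a$ is a trigonometric polynomial of degree of order $a\sqrt{\log n}$, the effective dimension that also appears in \cite{CKP}. Our sieve is a box of Fourier coefficients, which serves all smaller values of $a$ at once, and the prior mass is a product of one-dimensional probabilities. Large values of $a$ are discarded because they put little mass near the truth, a principle used in \cite{C,RSz}. To bound that mass we adapt Tsirelson's sampling argument \cite{LT,AILZ}.

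The third concerns the eigenvalues of the SEP kernel, which were identified in \cite{LG} in terms of Bessel functions. They are also the point probabilities of a difference of two Poisson variables \cite{S}, and all we need about them follows from Chernoff's and Jensen's inequalities. Finer bounds of this type can be found in \cite{A,BVK}.

Section~\ref{sec:model} fixes the notation and Section~\ref{sec:main} states the theorems. Section~\ref{sec:sep} states three lemmas on the SEP process. The theorems and lemmas are proved in Section~\ref{sec:proofs}, and the eigenvalue bounds in Section~\ref{sec:bessel}.

\section{Model and Notations}\label{sec:model}

Let $T=[-1/2,1/2]^d$. We assume that the $X_i$ are independent and that the average of their laws is uniform on $T$. This covers the completely random and the jittered designs of \cite{LG}. Given a known reference point $O$, a continuous function $\gamma:\sphere\to\mathbb{R}$ defines the region
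\[
\Gamma=\{O+rs\in T:\ s\in\sphere,\ 0\le r\le\gamma(s)\}.
\]
Write $\lambda$ for Lebesgue measure and $\lambda(\gamma,\gamma')=\lambda(\Gamma\symd\Gamma')$. The full parameter is $\theta=(\xi,\rho,\gamma)$, with $(\xi,\rho)\in\Theta^*\subset\Theta\times\Theta$. Its true value is $\theta_0=(\xi_0,\rho_0,\gamma_0)$, with probability $\P_0$ and expectation $\E_0$.

The true boundary $\gamma_0$ is fixed, positive and continuous, it lies in $T$, and $\lambda(\Gamma_0)<1$. Hence there are a spherical cap $I$ and a number $r_0>0$ such that
\begin{equation}\label{eq:cap}
\gamma_0(s)\ge2r_0\quad\text{and}\quad O+(\gamma_0(s)+r_0)s\in T\qquad(s\in I).
\end{equation}
Integration in polar coordinates gives, with $\sigma=\max(\|\gamma\|_\infty,\|\gamma'\|_\infty)$,
\begin{equation}\label{eq:polar}
\int_I\min(|\gamma-\gamma_0|,1)\lesssim\lambda(\gamma,\gamma_0),\qquad
\lambda(\gamma,\gamma')\lesssim\min(\sigma,1)^{d-1}\|\gamma-\gamma'\|_\infty .
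\end{equation}
Here $\lesssim$ means inequality up to a constant free of $n$. The letters $c,C$ denote such positive constants, and $n$ is always taken sufficiently large.

For densities $f,g$ put $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $K(f,g)=\int f\log(f/g)$ and $V(f,g)=\int f\log^2(f/g)$. In these expressions we abbreviate $f(\cdot;\phi)$ to $\phi$. The true contrast is $h_0=h(\xi_0,\rho_0)>0$. Let $\phi_\theta(x)$ equal $\xi$ on $\Gamma$ and $\rho$ elsewhere. As in the proofs of \cite{LG}, $d_n^2$ is the average squared Hellinger distance between the laws of the pairs $(X_i,Y_i)$, so that
\begin{equation}\label{eq:dn}
d_n^2(\theta,\theta')=\int_Th^2(\phi_\theta(x),\phi_{\theta'}(x))\,dx
\le h^2(\xi,\xi')+h^2(\rho,\rho')+2\lambda(\gamma,\gamma').
\end{equation}
For a prior $\Pi$ define
\[
R_n(\theta)=\prod_{i=1}^n\frac{f(Y_i;\phi_\theta(X_i))}{f(Y_i;\phi_{\theta_0}(X_i))},\qquad
\Lambda_n(B)=\int_BR_n\,d\Pi,\qquad \Lambda_n=\int R_n\,d\Pi .
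\]
The posterior is $\Pi(B\mid\data)=\Lambda_n(B)/\Lambda_n$. We call a sequence of sets $B_n$ \emph{negligible} if $\E_0\Pi(B_n\mid\data)\to0$.

\section{Posterior convergence}\label{sec:main}

\subsection{General theorem}

The prior makes $(\xi,\rho)$ independent of $\gamma$, and the prior on $\gamma$ may depend on $n$. We use the conditions of \cite{LG}.
\begin{itemize}
\item[(A1)] For $\phi_0\in\{\xi_0,\rho_0\}$ and $\phi$ near $\phi_0$, both $K(\phi_0,\phi)$ and $V(\phi_0,\phi)$ are $\lesssim\|\phi-\phi_0\|^2$.
\item[(A2)] For some $b_0>0$, $h^2(\phi,\phi')\lesssim(1+M^{b_0})\|\phi-\phi'\|^2$ whenever $\|\phi\|,\|\phi'\|\le M$.
\item[(B1)] The prior density of $(\xi,\rho)$ is continuous and positive on $\Theta^*$. As in \cite{LG}, this is used in the form $\Pi(\|\xi-\xi_0\|\le\epsilon,\|\rho-\rho_0\|\le\epsilon)\gtrsim\epsilon^{2p}$ for small $\epsilon$.
\item[(B2)] For some $t_2>0$, $\Pi((\xi,\rho)\notin[-M,M]^{2p})\lesssim M^{-t_2}$.
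\end{itemize}
Regularity of the family is understood to include that $V(\xi_0,\rho)$ and $V(\rho_0,\xi)$ are bounded for $(\xi,\rho)$ near $(\xi_0,\rho_0)$; see Remark~\ref{rem:reading}. The pair $(\xi_0,\rho_0)$ may depend on $n$ if these bounds hold uniformly, and $h_0$ may then tend to zero at any speed.

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{LG}}]\label{th:general}
Assume (A1), (A2), (B1) and (B2), and let $\epsilon_n\to0$ with $n\epsilon_n^2\gtrsim\log n$. Suppose that Borel sets $\Sigma_n$, with $\sigma_n=\sup_{\gamma\in\Sigma_n}\|\gamma\|_\infty$, satisfy
\begin{align}
-\log\Pi(\lambda(\gamma,\gamma_0)\le\epsilon_n^2)&\lesssim n\epsilon_n^2,\label{eq:mass}\\
-\log\Pi(\gamma\notin\Sigma_n)&\ge C_*n\epsilon_n^2,\label{eq:sieve}\\
\log N(\epsilon_n^2/\sigma_n^{d-1},\Sigma_n,\|\cdot\|_\infty)&\lesssim n\epsilon_n^2,\label{eq:entropy}
\end{align}
where $N$ is the covering number and $C_*$ is a constant determined by those in the hypotheses preceding \eqref{eq:sieve}. Then, for every $M_n\to\infty$,
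\begin{align}
\E_0\Pi\big(d_n(\theta,\theta_0)\ge M_n\epsilon_n\mid\data\big)&\to0,\label{eq:rate1}\\
\E_0\Pi\big(\lambda(\gamma,\gamma_0)\ge M_n\epsilon_n^2/h_0^2\mid\data\big)&\to0.\label{eq:rate2}
\end{align}
\end{theorem}

In \cite{LG} the boundary rate is $\epsilon_n^2/c_{0,n}^2$, under the further Condition (C) that $h(\xi_0,\rho)+h(\rho_0,\xi)\ge c_{0,n}$ throughout $\Theta^*$. Evaluating (C) at $(\xi_0,\rho_0)$ gives $c_{0,n}\le2h_0$, so \eqref{eq:rate2} contains that conclusion.

\begin{remark}\label{rem:reading}
We have made explicit two requirements that are implicit in \cite{LG}. Neither can be omitted.

The bound on $V(\xi_0,\rho)$ and $V(\rho_0,\xi)$ is used in Step~1 of the proof there. Without it, the inside and outside densities could have disjoint supports. A prior concentrated on one boundary at distance $\epsilon_n^2$ from $\gamma_0$ would then give $\Lambda_n=0$ with probability tending to one.

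Condition \eqref{eq:sieve} is written there with $\gtrsim$, but the result invoked, \cite[Theorem~4]{GV}, needs a large enough constant. To see that an arbitrary constant will not do, take $d=2$, $O=0$, Bernoulli noise, the completely random design, $\gamma_0\equiv1/4$ and $\epsilon_n^2=n^{-2/3}$. Cut the circle into $n^3$ equal arcs. Let $\Pi'$ add to $\gamma_0$, independently on each arc with probability $n^{-3/5}$, a smooth bump of fixed shape and height $1/8$. Give weight $e^{-2n^{1/3}}$ to $\gamma_0$, weight $e^{-n^{1/3}}$ to $\Pi'$, and the rest to the constant $1/8$. With $\Sigma_n=\{1/4,1/8\}$, conditions \eqref{eq:mass}--\eqref{eq:entropy} hold with $1$ in place of $C_*$. With probability tending to one the $X_i$ lie in different sectors. For $(\xi,\rho)$ within $1/n$ of the truth, mixing over $\Pi'$ then leaves the $Y_i$ independent and moves their means by $O(n^{-3/5})$, which changes their joint law by $o(1)$ in total variation. Hence $\Lambda_n\gtrsim n^{-2}e^{-n^{1/3}}$ with probability tending to one. For small $c$, Chernoff's bound shows that $\{\lambda(\gamma,\gamma_0)\le cn^{-3/5}\}$ has prior mass at most $2e^{-2n^{1/3}}$. By Lemma~\ref{lem:num}(a) below this set is negligible, so \eqref{eq:rate2} fails.
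\end{remark}

Both theorems will be deduced from the next three lemmas, in which (A1), (A2), (B1) and (B2) are in force. The first two control the denominator and the numerator of the posterior.

\begin{lemma}\label{lem:den}
If $1/n\le\delta_n\le1$, then
\[
-\log\Lambda_n\le-\log\Pi(\lambda(\gamma,\gamma_0)\le\delta_n)+C(\log n+nh_0\delta_n)+O_{\P_0}(\sqrt{n\delta_n}).
\]
\end{lemma}

\begin{lemma}\label{lem:num}
Suppose that $\P_0(\Lambda_n\ge e^{-s_n})\to1$ for numbers $s_n\ge0$.
\begin{itemize}
\item[(a)] Sets of prior mass $o(e^{-s_n})$ are negligible.
\item[(b)] Let $\epsilon_n\to0$ and $n\epsilon_n^2\gtrsim s_n+\log n$. If $\{\gamma\notin\Sigma_n\}$ is negligible and $\Sigma_n$ is covered by $e^{O(n\epsilon_n^2)}$ Borel sets of $\lambda$-diameter $O(\epsilon_n^2)$, then \eqref{eq:rate1} holds for every $M_n\to\infty$.
\end{itemize}
\end{lemma}

The third lemma shows that \eqref{eq:rate1}, valid for every $M_n\to\infty$, implies \eqref{eq:rate2}. Condition (C) is not needed because a star-shaped region cannot approximate the complement of $\Gamma_0$.

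\begin{lemma}\label{lem:separation}
For every $\theta$, we have $h_0^2\,\lambda(\gamma,\gamma_0)\lesssim d_n^2(\theta,\theta_0)$.
\end{lemma}

\subsection{Rescaled squared exponential Gaussian process prior on $\mathbb{S}^1$}

Let $d=2$ and identify $\mathbb{S}^1$ with $\mathbb{R}/\mathbb{Z}$. The SEP process $W^a$ is the centered Gaussian process with covariance
\[
G_a(t,t')=\exp\{-4a^2\sin^2(\pi t-\pi t')\}.
\]
Let $\mathbb{C}^\alpha(\mathbb{S}^1)$ be the class of functions whose derivative of order $\alpha_0=\lceil\alpha\rceil-1$ is H\"older continuous with exponent $\alpha-\alpha_0$.

\begin{theorem}[{cf.\ \cite[Theorem 3.7]{LG}}]\label{th:GP}
Assume (A1), (A2), (B1) and (B2), and let $\gamma_0\in\mathbb{C}^\alpha(\mathbb{S}^1)$ with $\alpha>0$. Given $a$, let the prior on $\gamma$ be the law of $W^a$.
\begin{itemize}
\item[(i)] If $a=n^{1/(\alpha+1)}(\log n)^{-2/(\alpha+1)}$, then \eqref{eq:rate1} and \eqref{eq:rate2} hold with $\epsilon_n^2=n^{-\alpha/(\alpha+1)}(\log n)^{2\alpha/(\alpha+1)}$.
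\item[(ii)] If $a$ has any fixed gamma prior, then \eqref{eq:rate1} and \eqref{eq:rate2} hold with $\epsilon_n^2=(\log n/n)^{\alpha/(\alpha+1)}$, and hence also with the larger rate in (i).
\end{itemize}
\end{theorem}

\begin{remark}
The rate stated for (ii) in \cite{LG} is the one in (i). For a gamma prior, \cite[Theorem~3.1]{VZ} loses a logarithmic factor between its prior mass and entropy bounds, so that argument alone does not appear to give this power of $\log n$. We avoid such a loss through Lemma~\ref{lem:upper}, which can be skipped if the power of the logarithm is of no interest.
\end{remark}

\section{Fourier series of SEP Gaussian processes}\label{sec:sep}

Let $N_1,N_2$ be independent Poisson variables with mean $a^2$, and put $v_k=v_k(a)=\P(N_1-N_2=k)$ for $k\in\mathbb{Z}$. Then $v_k=v_{-k}\le1$, and the characteristic function of $N_1-N_2$ is
\begin{equation}\label{eq:charfun}
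\sum_kv_k\cos2\pi kt=\exp\{2a^2(\cos2\pi t-1)\}=G_a(t,0).
\end{equation}
The functions $\psi_k(t)=\cos2\pi kt+\sin2\pi kt$, $k\in\mathbb{Z}$, are orthonormal and bounded by $\sqrt2$. They satisfy $\psi_k(t)\psi_k(t')=\cos2\pi k(t-t')+\sin2\pi k(t+t')$. Comparing covariances, we may therefore take
\begin{equation}\label{eq:series}
W^a=\sum_{k\in\mathbb{Z}}\sqrt{v_k}\,Z_k\psi_k,
\end{equation}
with independent standard normal $Z_k$. By Proposition~\ref{prop:bessel}(a) the series converges uniformly, almost surely. Write $\Pi_a$ for its law.

From now on $L=\log n$, and constants do not depend on $a$ or $b$. Our sieves are the boxes
\[
\Sigma(b)=\Big\{\sum_kw_k\psi_k:\ |w_k|\le n^{2-|k|/(4b)}\text{ for all }k\Big\}.
\]

\begin{lemma}\label{lem:box}
Let $L\le b\le n$. Then $\Pi_a(\Sigma(b)^c)\le e^{-n}$ whenever $0<a\sqrt L\le b$, and $\Sigma(b)$ is covered by $e^{O(bL)}$ Borel sets of $\lambda$-diameter $O(1/n)$.
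\end{lemma}

The remaining two lemmas bound the prior mass near $\gamma_0$ from below and from above. With $b=a\sqrt L$, both exponents have the same order $bL$ as the entropy of the box.

\begin{lemma}\label{lem:lower}
Let $\gamma_0\in\mathbb{C}^\alpha(\mathbb{S}^1)$ and fix $\kappa>0$. If $a\ge n^\kappa$ and $b=a\sqrt L\le n$, then
\[
\Pi_a\big(\lambda(\gamma,\gamma_0)\le C(b^{-\alpha}+n^{-1})\big)\ge e^{-CbL}.
\]
\end{lemma}

\begin{lemma}\label{lem:upper}
Fix $\kappa>0$. If $a\ge1$ and $b=a\sqrt L$, then $\Pi_a(\lambda(\gamma,\gamma_0)\le n^{-\kappa})\le e^{-cbL}$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

By Lemma~\ref{lem:separation}, only \eqref{eq:rate1} has to be proved in each theorem.

\begin{proof}[Proof of Theorem~\ref{th:general}]
Since $h_0\le\sqrt2$, condition \eqref{eq:mass} and Lemma~\ref{lem:den} with $\delta_n=\epsilon_n^2$ allow us to take $s_n=C_1n\epsilon_n^2$ in Lemma~\ref{lem:num}, for some constant $C_1$. Put $C_*=C_1+1$. Then $\{\gamma\notin\Sigma_n\}$ is negligible by \eqref{eq:sieve} and Lemma~\ref{lem:num}(a). By \eqref{eq:polar}, the balls in \eqref{eq:entropy} meet $\Sigma_n$ in sets of $\lambda$-diameter $O(\epsilon_n^2)$. Now apply Lemma~\ref{lem:num}(b).
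\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:GP}]
(i) Here $a^{-\alpha}=\epsilon_n^2$ and $aL^2=n\epsilon_n^2$. Thus $b=a\sqrt L$ satisfies $b^{-\alpha}+n^{-1}=o(\epsilon_n^2)$ and $bL\le n\epsilon_n^2$. By Lemmas~\ref{lem:lower} and~\ref{lem:den} we can take $s_n=Cn\epsilon_n^2=o(n)$. Lemmas~\ref{lem:box} and~\ref{lem:num} with $\Sigma_n=\Sigma(b)$ give \eqref{eq:rate1}.

(ii) Let $m=(n/L)^{1/(\alpha+1)}$, so that $\epsilon_n^2=m^{-\alpha}=mL/n$. Put
\[
b=m\quad\text{if }h_0^2\ge\epsilon_n,\qquad\qquad b=m/L^2\quad\text{if }h_0^2<\epsilon_n .
\]
The second case matters only when the contrast vanishes with $n$. Splitting into two subsequences, we may assume that the same case occurs for all $n$.

\emph{Step 1: Prior concentration.} The gamma prior gives mass at least $e^{-b}$ to $\{b\le a\sqrt L\le2b\}$. By Lemma~\ref{lem:lower}, $-\log\Pi(\lambda(\gamma,\gamma_0)\le\delta_n)\lesssim bL$ for $\delta_n=Cb^{-\alpha}$. In the first case $n\delta_n=CbL$. In the second, $n\delta_n=CbL^{2\alpha+3}$ and $h_0$ is smaller than a negative power of $n$. In both cases $nh_0\delta_n\lesssim bL$ and $\sqrt{n\delta_n}=o(bL)$. By Lemma~\ref{lem:den} we can take $s_n=C_1bL$.

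\emph{Step 2: A preliminary rate.} By Lemma~\ref{lem:box} and the exponential tail of the gamma distribution,
\[
\Pi(\gamma\notin\Sigma(bL^2))\le e^{-n}+\Pi(a>bL^{3/2})=o(e^{-s_n}).
\]
Lemmas~\ref{lem:box} and~\ref{lem:num} therefore give \eqref{eq:rate1} with $bL^3/n$ in place of $\epsilon_n^2$. In the second case these two numbers are equal and the proof is complete. In the first case $bL^3/(nh_0^2)\le\epsilon_nL^2$. By Lemma~\ref{lem:separation}, the set $\{\lambda(\gamma,\gamma_0)>n^{-\kappa}\}$ is then negligible for $\kappa=\alpha/(4\alpha+4)$.

\emph{Step 3: A smaller sieve.} Let $D$ be a constant. Using Lemma~\ref{lem:box} when $a\sqrt L\le Dm$ and Lemma~\ref{lem:upper} otherwise, we get
\[
\Pi\big(\gamma\notin\Sigma(Dm),\ \lambda(\gamma,\gamma_0)\le n^{-\kappa}\big)\le e^{-n}+e^{-cDmL},
\]
which is $o(e^{-s_n})$ if $D>C_1/c$. By Lemma~\ref{lem:num}(a) and Step~2, $\{\gamma\notin\Sigma(Dm)\}$ is negligible. Since $mL=n\epsilon_n^2$, Lemmas~\ref{lem:box} and~\ref{lem:num}(b) with $\Sigma_n=\Sigma(Dm)$ give \eqref{eq:rate1}.
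\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:den}]
For $u\ge0$ we have $u\le(2+u)(1-e^{-u/2})$. Take $u=\log_+(f/g)$, integrate against $f$ and use the Cauchy--Schwarz inequality to obtain
\begin{equation}\label{eq:Kh}
K(f,g)\le\big(2+\sqrt{V(f,g)}\big)\,h(f,g).
\end{equation}
Let $B=\{\|\xi-\xi_0\|\le1/n,\ \|\rho-\rho_0\|\le1/n,\ \lambda(\gamma,\gamma_0)\le\delta_n\}$; we may assume $\Pi(B)>0$. For $\theta\in B$, consider $K$ and $V$ at the pair $(\phi_{\theta_0}(x),\phi_\theta(x))$. Outside $\Gamma\symd\Gamma_0$ both are $\lesssim n^{-2}$ by (A1). On $\Gamma\symd\Gamma_0$ we have $V\lesssim1$, and $K\lesssim h_0+1/n$ by \eqref{eq:Kh}, the triangle inequality and $h^2\le K$. Hence
\[
\E_0(-\log R_n(\theta))\lesssim1+nh_0\delta_n,\qquad \mathrm{Var}_0(\log R_n(\theta))\lesssim n\delta_n .
\]
The same bounds hold for the mean and variance of the average $\ell=-\int\log R_n\,d\Pi(\cdot\mid B)$. Jensen's inequality gives $-\log\Lambda_n\le-\log\Pi(B)+\ell$. The lemma follows from (B1) and Chebyshev's inequality.
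\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:num}]
Part (a) holds because $\E_0\Lambda_n(B)\le\Pi(B)$. For (b), we first show that if $d_n(\theta,\theta_1)\le r$ for all $\theta\in B$, then
\begin{equation}\label{eq:cell}
\E_0\sqrt{\Lambda_n(B)}\le\exp\{nr^2/2-nd_n^2(\theta_0,\theta_1)/4\}.
\end{equation}
Fix $i$, and let $q_0,q_1,q$ be the square roots of the densities of $(X_i,Y_i)$ under $\theta_0,\theta_1,\theta$. They are unit vectors in $L_2$. Put $\bar q=(q_0+q_1)/2$, $g_i=\bar q/q_0$ and $\chi=(q_0-q_1)/(q_0+q_1)$, with $0/0=0$. Then
\[
\E_0g_i=\langle q_0,\bar q\rangle=1-\tfrac14\|q_0-q_1\|_2^2 .
\]
We have $1/g_i=1+\chi$ where $q_0>0$, and $q^2\chi=(q-\bar q)^2\chi+(q-\bar q/2)(q_0-q_1)$. Since $\chi\le1$ and $\langle\bar q,q_0-q_1\rangle=0$,
\[
\E_0\frac{q^2}{q_0^2\,g_i}\le1+\|q-\bar q\|_2^2+\langle q-\bar q,q_0-q_1\rangle
=1+\|q-q_1\|_2^2-\tfrac14\|q_0-q_1\|_2^2 .
\]
The weight $H=\prod_ig_i(X_i,Y_i)$ does not depend on $\theta$. By independence, the inequality $1+x\le e^x$ and Fubini's theorem,
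\[
\E_0H\le e^{-nd_n^2(\theta_0,\theta_1)/4},\qquad
\E_0\{\Lambda_n(B)/H\}\le e^{nr^2-nd_n^2(\theta_0,\theta_1)/4}.
\]
The Cauchy--Schwarz inequality now yields \eqref{eq:cell}.

Let $A_n=e^{Cn\epsilon_n^2}$ with $C$ large. By (B2) and (a), $\{(\xi,\rho)\notin[-A_n,A_n]^{2p}\}$ is negligible. It remains to treat
\[
B_n=\{\theta:\ (\xi,\rho)\in[-A_n,A_n]^{2p},\ \gamma\in\Sigma_n,\ d_n(\theta,\theta_0)\ge M_n\epsilon_n\}.
\]
Since $\log(1/\epsilon_n)\lesssim\log n\lesssim n\epsilon_n^2$, the cube is covered by $e^{O(n\epsilon_n^2)}$ cubes of side $\epsilon_nA_n^{-b_0/2}$. By (A2) and \eqref{eq:dn}, $B_n$ is thus a union of $e^{O(n\epsilon_n^2)}$ sets of $d_n$-diameter $O(\epsilon_n)$. Apply \eqref{eq:cell} to each of them, with $\theta_1$ any of its points. As the square root is subadditive,
\[
\E_0\Pi(B_n\mid\data)\le o(1)+e^{s_n/2}\,\E_0\sqrt{\Lambda_n(B_n)}
\le o(1)+e^{(C-M_n^2/4)n\epsilon_n^2}\to0.\qedhere
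\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separation}]
Let $S=\{x\in T:h(\phi_\theta(x),\xi_0)<h_0/2\}$. By the triangle inequality, $h(\phi_\theta(x),\phi_{\theta_0}(x))\ge h_0/2$ on $S\symd\Gamma_0$. Hence $d_n^2(\theta,\theta_0)\ge h_0^2\lambda(S\symd\Gamma_0)/4$. The set $S$ is one of $\Gamma,\emptyset,T,\Gamma^c$. If $S=\Gamma$ we are done. Otherwise it suffices to show $\lambda(S\symd\Gamma_0)\gtrsim1$, because $\lambda(\gamma,\gamma_0)\le1$. This is clear for $\emptyset$ and $T$. If $S=\Gamma^c$, consider the ray in a direction $s\in I$. The set $S\symd\Gamma_0$ contains its segment $(\gamma_0(s)-r_0,\gamma_0(s))$ when $\gamma(s)\ge\gamma_0(s)$, and its segment $(\gamma_0(s),\gamma_0(s)+r_0)$ otherwise. The bound follows from \eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Proposition~\ref{prop:bessel}(a) with $u=L/b$ gives $v_k\le n^{2-|k|/b}$. So $W^a\notin\Sigma(b)$ requires $Z_k^2>n^{2+|k|/(2b)}\ge n^2+|k|$ for some $k$. This has probability at most $\sum_ke^{-(n^2+|k|)/2}\le e^{-n}$.

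For coefficients within the bounds that define $\Sigma(b)$, summing a geometric series gives
\begin{equation}\label{eq:tail}
\Big\|\sum_{|k|>20b}w_k\psi_k\Big\|_\infty\le2\sqrt2\,n^{-3}(1+4b/L)\le1/n .
\end{equation}
There are at most $40b+1$ other coefficients, each in $[-n^2,n^2]$. Cut this interval into pieces of length $n^{-2}$. This divides $\Sigma(b)$ into at most $(2n^4)^{40b+1}$ sets of diameter $O(1/n)$ in the uniform norm, and hence in $\lambda$ by \eqref{eq:polar}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Jackson's theorem \cite{J} states that for $\gamma_0\in\mathbb{C}^\alpha(\mathbb{S}^1)$ and every $J\ge1$ there is a trigonometric polynomial $P_J$ of degree at most $J$ with $\|P_J-\gamma_0\|_\infty\lesssim J^{-\alpha}$. Take $J=a\sqrt{\min(\alpha,1)\log a}$. Then $a\le J\le b\lesssim J$ and $e^{J^2/a^2}\le a^\alpha$. Write $P_J=\sum_kw_k\psi_k$. Its coefficients with $|k|>a$ are also those of $P_J-P_a$, so Proposition~\ref{prop:bessel}(b) gives
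\[
\sum_k\frac{w_k^2}{v_k}\le18a\big\{e\|P_J\|_2^2+a^\alpha\|P_J-P_a\|_2^2\big\}\lesssim a .
\]
By the symmetry of the normal density, $\cosh\ge1$ and $v_k\le1$,
\[
\P(|\sqrt{v_k}Z_k-w_k|\le n^{-2})\ge e^{-w_k^2/(2v_k)}\,\P(|Z_k|\le n^{-2})\ge\tfrac12n^{-2}e^{-w_k^2/(2v_k)} .
\]
These events occur for all $|k|\le20b$ with probability at least $e^{-CbL}$. Independently, by Lemma~\ref{lem:box}, the remaining coefficients of $W^a$ obey the bounds of $\Sigma(b)$ with probability at least $1/2$. When both happen, \eqref{eq:tail} gives $\|W^a-P_J\|_\infty\lesssim1/n$. Thus $\|W^a-\gamma_0\|_\infty\lesssim b^{-\alpha}+1/n$, and \eqref{eq:polar} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $J=\lfloor\sqrt\kappa\,b\rfloor$, $Q=2J+1$ and $\tau=n^{-\kappa/2}$. For large $n$ we have $Q\ge18a$, so Proposition~\ref{prop:bessel}(b) gives $v_k\ge\tau^2/Q$ for $|k|\le J$. Splitting these coefficients in \eqref{eq:series} into independent parts, we can write
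\[
W^a=W'+\tau U,\qquad U=Q^{-1/2}\sum_{|k|\le J}Z_k'\psi_k,
\]
where the $Z_k'$ are independent standard normal variables, independent of $W'$. The covariance of $U$ is $Q^{-1}\sum_{|k|\le J}\cos2\pi k(t-t')$. So for each $t$ the variables $U(t+j/Q)$, $1\le j\le Q$, are independent standard normal.

Let $F=\mathbf{1}_I\min(|W^a-\gamma_0|,1)$. By \eqref{eq:polar}, the event in the lemma implies $\int_0^1F\le\eta$, where $\eta=Cn^{-\kappa}$. Since $Q\int_0^1F=\int_0^1\sum_jF(t+j/Q)\,dt$, Markov's and Jensen's inequalities give
\[
\P\Big(\int_0^1F\le\eta\Big)\le e^Q\,\E\exp\Big\{-\frac Q\eta\int_0^1F\Big\}
\le e^Q\int_0^1\E\prod_{j=1}^Qe^{-F(t+j/Q)/\eta}\,dt .
\]
Given $W'$, the factors in the product are independent. At least $|I|Q-1$ of the points $t+j/Q$ lie in the arc $I$. As the normal density is below $1/2$, each corresponding factor has conditional mean at most
\[
\sup_{x}\E e^{-\min(|x+\tau Z_0|,1)/\eta}\le e^{-1/\eta}+\eta/\tau\le n^{-\kappa/4}.
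\]
The other factors equal one. Since $Q\gtrsim b\ge\sqrt L$, the probability is at most $e^Qn^{-\kappa(|I|Q-1)/4}\le e^{-cbL}$.
\end{proof}

\section{Modified Bessel functions as Poisson probabilities}\label{sec:bessel}

Let $\pi_j=e^{-a^2}a^{2j}/j!$. For $k\ge0$ we have $v_k=\sum_{j\ge0}\pi_j\pi_{j+k}$, which is the power series of $e^{-2a^2}I_k(2a^2)$, the form used in \cite{LG}. We need no property of the Bessel function $I_k$ beyond the following two bounds.

\begin{proposition}\label{prop:bessel}
Let $k\in\mathbb{Z}$.
\begin{itemize}
\item[(a)] If $a>0$ and $0\le u\le1$, then $v_k\le\exp(2a^2u^2-u|k|)$.
\item[(b)] If $a\ge1$, then $v_k\ge e^{-k^2/a^2}/(18a)$.
\end{itemize}
\end{proposition}

\begin{proof}
We may take $k\ge0$. Part (a) follows from Markov's inequality and $\E e^{u(N_1-N_2)}=e^{2a^2(\cosh u-1)}\le e^{2a^2u^2}$.

For (b), the inequality $1/x\ge e^{1-x}$ gives
\[
\frac{\pi_{j+k}}{\pi_j}=\prod_{l=1}^k\frac{a^2}{j+l}\ge\exp\Big\{k-\frac{k(j+k)}{a^2}\Big\}.
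\]
Average over $j$ with the probability weights $\pi_j^2/v_0$. The mean of $j$ is at most $a^2$, because $\sum_jj\pi_j^2=a^2\sum_j\pi_j\pi_{j+1}\le a^2v_0$ by the Cauchy--Schwarz inequality. Jensen's inequality therefore yields $v_k/v_0\ge e^{-k^2/a^2}$. Finally, $v_0=\int_0^1G_a(t,0)\,dt$ by \eqref{eq:charfun}, and the integrand is at least $1/e$ on $[0,1/(2\pi a)]$. Hence $v_0\ge1/(2\pi ea)\ge1/(18a)$.
\end{proof}

\end{document}
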